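\documentclass[12pt,leqno]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{StylizedFact}{Stylized Fact}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb{R}}
\def\ep{\varepsilon}
\def\calB{\mathcal{B}}
\def\one{\mathbf{1}}

\title{Flow Reversals in Trade Crowding and\\ A Sharp Bound on Their Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Mean Field Game of optimal liquidation of Cardaliaguet and Lehalle, can a crowd of sellers sell more than it was asked to, and then buy back? Their paper reports that the net flow can change sign when all traders have the same preferences. We show that it cannot. Nor can it with heterogeneous risk aversions $\phi$, if orders are independent of preferences and the terminal penalty is either common to all traders or equal to $\sqrt{\kappa\phi}$, where $\kappa$ is the temporary impact.

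When orders depend on preferences, the shape of the flow is unrestricted: after an arbitrarily short initial sell-off, which may be very large, the flow of a suitable crowd of sellers approximates any given continuous function.

The size of the reversals nevertheless obeys a universal bound. If all positions are closed at the horizon, the crowd oversells and buys back at most $e^{-2}\approx13.5\%$ of its total order, whatever the impact coefficients, the horizon and the (bounded) risk aversions. The constant is optimal. For arbitrary terminal penalties the same bounds hold up to the positions left open at the horizon. This remainder can be removed from the bound on purchases when the penalty is $\sqrt{\kappa\phi}$, and from both bounds when it is common and at least $\sup\sqrt{\kappa\phi}$.
\end{abstract}

\section{Introduction}

A trader who liquidates a position alone, in the framework of Almgren and Chriss \cite{AC}, sells from the first instant to the last. This is no longer so when he anticipates the price pressure of others: he may sell ahead of them and repurchase later at a lower price. If the market \emph{as a whole} behaves in this way, the price falls too far and rebounds, without any news. It is natural to ask when this happens and how large the rebound can be.

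Cardaliaguet and Lehalle \cite{CL} raised this issue for a Mean Field Game (MFG, see \cite{LL,HMC}) in which a continuum of investors interact through the permanent impact of their net trading flow. They solve the game in closed form for identical preferences, and prove existence and uniqueness for heterogeneous preferences when the impact is small. One of their conclusions is that the net inventory of the crowd need not be monotone, so that dealing desks collectively trade beyond their instructions and then unwind. They support it by numerical explorations \cite[Figures 4 and 5]{CL}, and suggest that the parameters producing it matter to regulators. The present paper studies how far this conclusion can be taken.

Overshooting has mostly been discussed for finitely many players. Brunnermeier and Pedersen \cite{BP} obtain it from predatory trading, which Carlin, Lobo and Viswanathan \cite{CLV} study for risk-neutral players with linear impact. Strehle \cite{St} finds numerically that overshooting is the exception when the impact is transient. Schied and Zhang \cite{SZ} prove existence and uniqueness for $n$ players with different risk aversions, and discuss the shape of the strategies when the risk aversions are equal. Well-posedness results for extensions of \cite{CL}, under smallness conditions, are given in \cite{LM,FGHP,ET}. The closest result to ours is due to Fu, Hager and Horst \cite{FHH}: when players have identical costs and leave the market as soon as their inventory vanishes, the net flow keeps a constant sign. We know of no earlier bound on reversals which is uniform in the impact and in the distribution of risk aversions.

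We recall the model in Section \ref{sec:model}, in a form which requires no smallness of the impact. In Section \ref{sec:indep} we show that reversals do not occur where \cite{CL} locates them. With identical preferences this is a two-line computation. It remains true, for a topological reason, for any distribution of risk aversions independent of the orders, provided that the terminal penalty is common or is the one used in \cite[Section 4]{CL}.

Section \ref{sec:any} goes in the opposite direction. When orders depend on preferences, every continuous function is, up to a small error and outside a short initial interval, the flow of a crowd of sellers. In particular the number of reversals is unbounded, however weak the permanent impact.

Our main result is in Section \ref{sec:bound}. Up to the positions left open at the horizon, a crowd of sellers oversells and buys back at most a fraction $e^{-2}$ of its total order, and a crowd with two types shows that this constant cannot be lowered. The proof rests on one observation: a second order differential operator maps the equilibrium in which a single type has an order to a solution in which all types have the same order. On an infinite horizon, this represents the net inventory as a convex combination of explicit profiles. Comparison arguments then transfer the bound to every finite horizon. The term due to open positions can be dropped from the bound on purchases for two classes of penalties. We do not know whether it can always be dropped.

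\section{Selling Within The Crowd}\label{sec:model}

\subsection{The model}

We use the model and notation of \cite{CL}. Fix $\alpha,\kappa,T>0$. The price follows $dS_t=\alpha\mu(t)dt+\sigma dW_t$, where $\mu$ is the net flow. An investor with inventory $Q$ chooses his speed $\nu=Q'$ and trades at the price $S+\kappa\nu$. His type $a$, whose law is $\bar m_0$, determines a risk aversion $\phi^a\geq0$ and a terminal penalty $A^a\in[0,\infty]$. Up to a constant, his expected payoff is
\[
\int_0^T\big(\alpha\mu Q-\kappa\nu^2-\phi^aQ^2\big)dt-A^aQ(T)^2 .
\]
The value $A^a=\infty$ stands for the constraint $Q(T)=0$. We speak of \emph{full liquidation} when it applies to all types. We assume that $(\phi^a)$ is bounded and that the mean initial inventory $E^a_0$ of type $a$ (its \emph{order}) is $\bar m_0$-integrable. Set
\[
\lambda=\frac{\alpha}{2\kappa},\qquad \theta^a=\sqrt{\phi^a/\kappa},\qquad b^a=A^a/\kappa .
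\]
The payoff is strictly concave and its Euler--Lagrange equation is linear. Hence a continuous $\mu$ is an equilibrium if and only if the mean inventories $E^a$ satisfy
\begin{equation}\label{eq:mfg}
\left\{\begin{array}{l}
(E^a)''=(\theta^a)^2E^a-\lambda\mu,\qquad E^a(0)=E^a_0,\qquad (E^a)'(T)+b^aE^a(T)=0,\\[1mm]
\mu=E',\qquad E=\int E^a\,\bar m_0(da),
\end{array}\right.
\end{equation}
where the terminal condition reads $E^a(T)=0$ if $b^a=\infty$.

\paragraph{Measuring reversals.} We write $E_0=E(0)$ and say that the population is a \emph{crowd of sellers} if $E^a_0\geq0$ for all $a$. It \emph{oversells} when $E(t)<0$. The volume it buys back, and the long and short positions that its types leave open, are
\[
B=\int_0^T\mu(t)_+\,dt,\qquad R_\pm=\int\big(E^a(T)\big)_\pm\,\bar m_0(da).
\]
Since $\mathbb E[S_t]-S_0=\alpha(E(t)-E_0)$, statements on $E$ are also statements on the expected price. Two classes of penalties play a special role:
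\begin{itemize}
\item[(H1)] $A^a=\sqrt{\kappa\phi^a}$ for all $a$, that is, $b^a=\theta^a$;
\item[(H2)] $A^a=A\in[0,\infty]$ does not depend on $a$, and $A\geq\sqrt{\kappa\phi^a}$ for all $a$.
\end{itemize}
The first is the assumption of \cite[Section 4]{CL}. The second includes full liquidation.

\subsection{The equilibrium as an averaging equation}

For a type $(\theta,b)$, the liquidation path of one share in the absence of a crowd is
\[
y(t)=\frac{\cosh\theta(T-t)+b\,\theta^{-1}\sinh\theta(T-t)}{\cosh\theta T+b\,\theta^{-1}\sinh\theta T},
\]
extended by continuity to $\theta=0$ and $b=\infty$. It is nonnegative, nonincreasing and convex. The Green operator $G$ of the first line of \eqref{eq:mfg} has the kernel $\theta^{-1}\sinh(\theta(t\wedge s))\,y(t\vee s)\geq0$, and $E^a=E^a_0y^a+\lambda G^a\mu$. For $V\in C^1([0,T])$, an integration by parts gives $(GV')'=\Pi_{\theta,b}V-V$, where
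\[
\Pi_{\theta,b}V(t)=|y'(t)|\int_0^t\cosh(\theta s)V(s)ds+\cosh(\theta t)\Big(\int_t^T|y'(s)|V(s)ds+y(T)V(T)\Big).
\]
The operator $\Pi_{\theta,b}$ is positive on $C([0,T])$, and the choice $V=1$ shows that $\Pi_{\theta,b}1=1$. Thus \eqref{eq:mfg} is equivalent to the following equation for $V=E-E_0$, with $V(0)=0$:
\begin{equation}\label{eq:V}
V'+\lambda V=\lambda\Pi V+f,
\end{equation}
where $\Pi=\int\Pi_{\theta^a,b^a}\,\bar m_0(da)$ and $f=\int E^a_0\,(y^a)'\,\bar m_0(da)$.

\begin{Lemma}\label{lem:V}
Let $\Pi$ be any positive linear operator on $C([0,T])$ with $\Pi1\leq1$, and let $f$ be continuous. Given $V(0)$, equation \eqref{eq:V} has a unique solution. It is nonnegative if $f\geq0$ and $V(0)\geq0$. If $V(0)=0$, then
\begin{equation}\label{eq:Vbound}
\|V\|_\infty\leq\int_0^Te^{\lambda s}|f(s)|ds,\qquad \|V'\|_\infty\leq C_0\|f\|_\infty,\qquad C_0:=2e^{\lambda T}.
\end{equation}
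\end{Lemma}

\begin{proof}
The equation reads $V(t)=e^{-\lambda t}V(0)+\int_0^te^{-\lambda(t-s)}(\lambda\Pi V+f)(s)ds$. The linear part of the right-hand side is positive, with norm at most $1-e^{-\lambda T}$, so the Neumann series gives the first two claims. If $V(0)=0$ and $|V|$ is maximal at $t$, then $\|V\|_\infty\leq(1-e^{-\lambda t})\|V\|_\infty+e^{-\lambda t}\int_0^te^{\lambda s}|f|$. This is the first bound, and the second follows from \eqref{eq:V}.
\end{proof}

The equilibrium therefore exists and is unique. For a crowd of sellers $f\leq0$, so that
\begin{equation}\label{eq:upper}
E(t)\leq E_0\quad\text{on }[0,T],\qquad \mu(0)\leq f(0).
\end{equation}

\subsection{Reduction to finitely many types}\label{sec:finite}

The maps $(\theta,b)\mapsto y\in C^1([0,T])$ and $(\theta,b)\mapsto\Pi_{\theta,b}$ are norm continuous on every compact set $[0,\bar\theta]\times[0,\infty]$. Approximate $(\theta^a,b^a)$ uniformly in such a set, and $E^a_0$ in $L^1(\bar m_0)$, by simple functions. By \eqref{eq:Vbound}, $E$ and $\mu$ converge uniformly, and $R_\pm$ converge as well. A further small perturbation makes the values of $\theta$ positive and distinct, and those of $b$ positive and finite. All this can be done while preserving (H1), (H2), a common penalty, nonnegative orders or equal orders.

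In the proofs of our inequalities we may therefore assume that there are $n$ types, with masses $p_j>0$, with $0<\theta_1<\dots<\theta_n$ and, when convenient, with $0<b_j<\infty$. We write $z_j=\theta_j^2$ and $\bar x=\sum_jp_jx_j$. A \emph{solution} is any family $x=(x_j)$ such that
\begin{equation}\label{eq:S}
x_j''=z_jx_j-\lambda\bar x',\qquad j=1,\dots,n,
\end{equation}
regardless of boundary conditions. Let $\calB_jx_j=x_j'(T)+b_jx_j(T)$, or $\calB_jx_j=x_j(T)$ if $b_j=\infty$. Equilibria are the solutions for which all the terminal data $d_j=\calB_jx_j$ vanish. In general
\[
x_j=x_j(0)y_j+d_jh_j+\lambda G_j\bar x',
\]
where $h_j$ is the positive multiple of $\sinh\theta_jt$ with $\calB_jh_j=1$. So $\bar x-\bar x(0)$ solves \eqref{eq:V} with $f=\sum_jp_j(x_j(0)y_j'+d_jh_j')$, and there is exactly one solution with prescribed $x_j(0)$ and $d_j$.

\begin{Lemma}\label{lem:term}
If a solution has $x_j(0)=0$ and $d_j\geq0$ for all $j$, then $\bar x'\geq0$ and $x_j\geq0$ for all $j$.
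\end{Lemma}

\begin{proof}
Here $f\geq0$, so $\bar x\geq0$ and $\bar x'(0)\geq0$. Averaging \eqref{eq:S} gives
\[
\bar x''+\lambda\bar x'=\lambda\Big(\sum_jp_jz_jG_j\Big)\bar x'+\sum_jp_jz_jd_jh_j .
\]
As $1-z_jG_j1=y_j+(\calB_j1)h_j\geq0$, Lemma \ref{lem:V} applies to $\bar x'$ and yields $\bar x'\geq0$. Then $x_j=d_jh_j+\lambda G_j\bar x'\geq0$.
\end{proof}

In this situation, if all $b_j$ are finite, we have $\sum_jp_jd_j=\bar x'(T)+\sum_jp_jb_jx_j(T)\geq(\min_jb_j)\bar x(T)$. Splitting general data into positive and negative parts, we find that every solution with $x(0)=0$ satisfies
\begin{equation}\label{eq:L1}
\max\Big\{\int_0^T|\bar x'|\,,\ \sum_jp_j|x_j(T)|\Big\}\leq C\sum_jp_j|d_j|,
\end{equation}
with $C=1/\min_jb_j$ if all $b_j\in(0,\infty)$, and $C=1$ under full liquidation. This constant does not depend on $T$.

\paragraph{Two reference solutions.} We denote by $X$ and $Y$ the solutions with
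\[
X_j(0)=1,\quad\calB_jX_j=0,\qquad\text{and}\qquad Y_j(0)=0,\quad\calB_jY_j=1,\qquad j=1,\dots,n.
\]
By Lemma \ref{lem:term}, $Y_j\geq0$ and $\bar Y'\geq0$.

\section{Reversals with orders independent of preferences}\label{sec:indep}

\subsection{The case of identical preferences}

With a single type, \eqref{eq:mfg} becomes $E''+\lambda E'=\theta^2E$, the equation solved in \cite[Proposition 3.1]{CL}. It implies
\[
(e^{\lambda t}EE')'=e^{\lambda t}\big((E')^2+\theta^2E^2\big)\geq0,\qquad E(T)E'(T)\leq0 .
\]
Hence $E^2$ is nonincreasing, so $E$ is monotone and does not change sign. The non-monotone paths reported in \cite[Figures 4 and 5]{CL} therefore do not solve this equation. The closed formula of \cite{CL} is not at fault: for the parameters of Figure 4, the coefficient denoted there by $a$ is negative, and so are both terms of the resulting expression for $E'$.

\subsection{The case of heterogeneous preferences}

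In \cite[Section 2.1]{CL} preferences are assumed independent of the other data, so that $E^a_0$ does not depend on $a$. Individual types may then go short and buy back, but for the usual penalties the crowd does not.

\begin{Theorem}\label{thm:mono}
Assume that $E^a_0=E_0\geq0$ for all $a$, and that either $A^a$ does not depend on $a$ or {\rm(H1)} holds. Then $\mu\leq0$ and $E\geq0$ on $[0,T]$, for all $\alpha,\kappa,T>0$.
\end{Theorem}

The proof consists in rewriting \eqref{eq:S} as an elliptic equation in a rectangle, whose lower side carries $\bar x$. The change of variables uses the birth and death polynomials of Karlin and McGregor \cite{KM}, and is a discrete form of the extension method of \cite{CS,KMu}. The idea of then exploiting the topology of the plane is borrowed from the oscillation argument of Frank and Lenzmann \cite{FL}.

\paragraph{Birth and death coordinates.} Let $\Phi_0,\dots,\Phi_{n-1}$ be the orthogonal polynomials of the measure with mass $p_j$ at $z_j$, and let $\Phi_n(z)=\prod_j(1-z/z_j)$. Their zeros are positive, so we can normalize them by $\Phi_l(0)=1$, and their leading coefficients then alternate in sign. The three-term recurrence, evaluated at $z=0$ to identify its middle coefficient, takes the form
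\[
z\Phi_l=\beta_l(\Phi_l-\Phi_{l+1})+\delta_l(\Phi_l-\Phi_{l-1}),\qquad0\leq l<n.
\]
Here $\beta_l>0$, $\delta_0=0$ and $\delta_l=\beta_{l-1}\|\Phi_l\|^2/\|\Phi_{l-1}\|^2>0$ for $l\geq1$. Moreover
\begin{equation}\label{eq:diag}
\beta_l+\delta_l=\langle z\Phi_l,\Phi_l\rangle/\|\Phi_l\|^2\leq z_n .
\end{equation}
The \emph{coordinates} of a solution $x$ are $u_l=\sum_jp_j\Phi_l(z_j)x_j$. We have $u_0=\bar x$ and $u_n=0$. Since $\sum_jp_j\Phi_l(z_j)=\one_{l=0}$,
\begin{equation}\label{eq:chain}
u_l''+\lambda\one_{l=0}\,u_l'=\beta_l(u_l-u_{l+1})+\delta_l(u_l-u_{l-1}),\qquad0\leq l<n.
\end{equation}
We define $u(t,\xi)$ for $\xi\in[0,n]$ by linear interpolation of the values $u(t,l)=u_l(t)$.

\begin{Lemma}\label{lem:max}
Let $u$ satisfy \eqref{eq:chain} on $[0,L]$. For $L>T$ we also allow $\lambda$ to be replaced by $\lambda\one_{t<T}$, the $u_l$ being $C^1$ and piecewise $C^2$.
\begin{itemize}
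\item[(i)] On each connected component of $\{u>\rho\}\subset[0,L]\times[0,n]$, the maximum of $u$ is attained at a point $(t,l)$, with $l$ an integer, such that $t\in\{0,L\}$ or $l=n$. The same holds for the minimum on each component of $\{u<\rho\}$.
\item[(ii)] If, for all $l<n$, $u_l(0)\geq0$ and $u_l'(L)+\gamma_lu_l(L)\geq0$ for some $\gamma_l>0$, then $u\geq0$.
\item[(iii)] If $u$ satisfies the equation on $[0,\infty)$, tends to $0$ at infinity and $u(0,\cdot)\geq0$, then $u\geq0$.
\end{itemize}
\end{Lemma}

\begin{proof}
The component is relatively open and its maximum points form a nonempty compact set. Choose one with $\xi$ as large as possible. By piecewise linearity, $\xi$ is an integer $l$. If $l<n$ and $0<t<L$, then $u_{l+1}(t)<u_l(t)$ and, when $l\geq1$, $u_{l-1}(t)\leq u_l(t)$. Also $u_l'(t)=0$ and the one-sided second derivatives of $u_l$ at $t$ are nonpositive. This contradicts \eqref{eq:chain}. The statement on minima follows by changing $u$ into $-u$.

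By (i), a negative minimum in case (ii) would be attained at some $(L,l)$ with $l<n$. There $u_l'\leq0$ and $u_l<0$, which is excluded. In case (iii), (i) gives $u\geq\min\{0,\min u(L,\cdot)\}$ for $t\leq L$, and we let $L\to\infty$.
\end{proof}

\begin{Lemma}\label{lem:X}
If all $b_j$ are equal to some $b\in(0,\infty)$, then $\bar X\geq0$ and $\bar X'\leq0$ on $[0,T]$. Under {\rm(H1)} the same holds on $[0,\infty)$, where $X_j(t):=X_j(T)e^{-\theta_j(t-T)}$ for $t>T$.
\end{Lemma}

\begin{proof}
Under (H1) the extension is $C^1$ and solves \eqref{eq:S} with $\lambda\one_{t<T}$ in place of $\lambda$. In both cases the coordinates of $X$ satisfy $u_l(0)=\one_{l=0}$. In the first case they also satisfy $u_l'(T)+bu_l(T)=0$. So $u\geq0$ by Lemma \ref{lem:max}(ii) or (iii).

Suppose that $u_0(t_1)<\rho<u_0(t_2)$ with $t_1<t_2$. Then $\rho>0$. In the first case take $L=T$. In the second, take $L>\max(T,t_2)$ so large that $u(L,\cdot)<\rho$.

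Apply Lemma \ref{lem:max}(i) to the component of $\{u>\rho\}$ containing $(t_2,0)$. The point $(t,l)$ it provides has $l<n$. It cannot have $t=L$: in the first case because $u_l'(T)=-bu_l(T)<0$, in the second by the choice of $L$. Hence it is $(0,0)$. So $t_1>0$, and a path in $\{u>\rho\}$ joins $(0,0)$ to $(t_2,0)$.

By the same lemma, a path in $\{u<\rho\}$ joins $(t_1,0)$ to one of the sides $t=0$, $t=L$ or $\xi=n$. Its endpoint is neither $(0,0)$ nor $(t_2,0)$, so it lies outside $[0,t_2]\times\{0\}$. The endpoints of the two paths are thus interlaced on the boundary of the rectangle. Such paths must meet, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
With finitely many types $E=E_0\bar X$, and Lemma \ref{lem:X} applies. The general case follows from the approximation of Section \ref{sec:finite}.
\end{proof}

\begin{Remark}\label{rem:indep}
Some condition on the penalties is needed. Take two types with equal orders $1$, with $\theta_1>0$, $b_1=0$ and $b_2=\infty$. Then $\mu(T)=p_2x_2'(T)$ and
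\[
\sinh(\theta_2T)\,x_2'(T)=-\theta_2-\lambda\int_0^T\sinh(\theta_2s)\mu(s)ds .
\]
As $p_2\to0$, $\mu$ converges uniformly to the flow of type $1$ alone, which is nonpositive and not identically zero. For this limit flow the right-hand side is positive if $\theta_2$ is large. Fixing such a $\theta_2$ and then a small $p_2$, we get $\mu(T)>0$.
\end{Remark}

\begin{StylizedFact}[Origin of reversals]
No choice of $\alpha$, $\kappa$ and $T$ makes a homogeneous crowd turn around. A reversal requires either orders which depend on preferences, or unequal terminal penalties.
\end{StylizedFact}

\section{Reversals with orders depending on preferences}\label{sec:any}

We now let $E^a_0$ depend on $a$, as the formulas of \cite[Section 4]{CL} do.

\subsection{Exponential solutions}\label{sec:modes}

The function $r\mapsto\lambda\sum_jp_jr/(r^2-z_j)$ decreases from $+\infty$ to $-\infty$ on each interval $(\theta_k,\theta_{k+1})$, and from $+\infty$ to $0$ on $(\theta_n,\infty)$. So the equation
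\begin{equation}\label{eq:sec}
\lambda\sum_j\frac{p_j\,r}{r^2-z_j}=1
\end{equation}
has one root in each of these intervals: $\theta_1<r_1<\theta_2<\dots<\theta_n<r_n$. Each root gives a solution $\psi^k$ of \eqref{eq:S}, namely
\[
\psi^k_j(t)=\frac{e^{-r_kt}}{r_k^2-z_j},\qquad\text{with}\qquad\bar\psi^k(t)=\frac{e^{-r_kt}}{\lambda r_k}.
\]

\subsection{Crowds of sellers with a prescribed flow}

\begin{Theorem}\label{thm:any}
Fix $\alpha,\kappa,T>0$, a function $g\in C([0,T])$ and $\ep\in(0,T)$. There is a crowd with finitely many types, all with positive orders, which satisfies {\rm(H1)} and for which $|\mu-g|\leq\ep$ on $[\ep,T]$. The same holds with full liquidation in place of {\rm(H1)}.
\end{Theorem}

We first produce the flow $g$ with orders of both signs. We then add a very impatient seller, whom everybody front-runs during a short initial interval. The total order $E_0$ is not controlled in this construction.

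\begin{proof}
In both settings a type is determined by $\theta$, and we write $y_\theta$ and $\Pi_\theta$ for its path and its operator. The derivative $y_\theta'$ is a nonzero multiple of $e^{-\theta t}$ under (H1), and of $\cosh\theta(T-t)$ under full liquidation. A measure on $[0,T]$ which annihilates these functions for all $\theta>1$ annihilates, by analyticity in $\theta$, all powers of $t$, respectively of $(T-t)^2$. So it vanishes, and $\{y'_\theta:\theta>1\}$ spans a dense subspace of $C([0,T])$.

Let $V_g(t)=\int_0^tg$ and $f_g=g+\lambda V_g-\lambda\Pi_1V_g$. Choose $1=\theta_1<\theta_2<\dots<\theta_{n-1}$ and real numbers $q_j$ such that $f=\sum_{j=2}^{n-1}q_jy_{\theta_j}'$ satisfies $C_0\|f-f_g\|_\infty\leq\ep/3$. Add a last type $\theta_n>\theta_{n-1}$, to be chosen below. Take masses $p_2=\dots=p_n=\eta$ and $p_1=1-(n-1)\eta$. Let $x$ be the equilibrium with orders $x_j(0)=q_j/\eta$ for $1<j<n$ and $x_1(0)=x_n(0)=0$. The function $\bar x-\bar x(0)-V_g$ solves \eqref{eq:V} with source $f-f_g+\lambda(\Pi-\Pi_1)V_g$, and $\|\Pi-\Pi_1\|\leq2n\eta$. By \eqref{eq:Vbound} we can fix $\eta$ so that
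\[
\|\bar x'-g\|_\infty\leq2\ep/3\qquad\text{for every choice of }\theta_n.
\]

Fix $K>\max_j|x_j(0)|$ and put $r=r_n>\theta_n$. The solution $Kr^2\psi^n$ has initial values $Kr^2/(r^2-z_j)>K$ and flow $-Kr^2e^{-rt}/\lambda$. Let $\tilde x$ be the equilibrium with the same initial values. The difference $\tilde x-Kr^2\psi^n$ starts from $0$. Since all $\psi^n_j$ are positive, its terminal data satisfy
\[
\sum_jp_j|d_j|\leq Kr^2(1+r)\bar\psi^n(T)=Kr(1+r)e^{-rT}/\lambda .
\]
In both settings $\|h_j'\|_\infty\leq1+r+1/T$. So, by \eqref{eq:Vbound}, the flow of this difference is $O(r^3e^{-rT})$ as $\theta_n\to\infty$. For $\theta_n$ large, the flow of $\tilde x$ is therefore at most $\ep/3$ in absolute value on $[\ep,T]$. The equilibrium $x+\tilde x$ has positive orders and the required flow.
\end{proof}

\begin{StylizedFact}[Any number of reversals]
However small $\alpha>0$ is, there are crowds of sellers which switch between selling and buying as many times as one wishes, near prescribed dates.
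\end{StylizedFact}

The statement is in the spirit of the Sonnenschein--Mantel--Debreu theorem on aggregate demand \cite{De}.

\section{A General Bound on Reversals}\label{sec:bound}

In contrast with their number, the total size of the reversals is bounded by an absolute multiple of $E_0$.

\begin{Theorem}\label{thm:main}
Let $\alpha,\kappa,T>0$ and consider any crowd of sellers.
\begin{itemize}
\item[(i)] For arbitrary penalties,
\[
-e^{-2}E_0-R_-\leq E(t)\leq E_0\quad\text{on }[0,T],\qquad B\leq e^{-2}E_0+R_+,\qquad R_+\leq E_0 .
\]
\item[(ii)] Under {\rm(H1)} or {\rm(H2)}, $B\leq e^{-2}E_0$.
\item[(iii)] Under {\rm(H2)}, $E(t)\geq-e^{-2}E_0$ on $[0,T]$.
\end{itemize}
\end{Theorem}

The next statement shows that $e^{-2}$ is optimal wherever it appears, and that the lower bound on $A$ in (H2) is optimal for (iii). It also gives the exact worst case of overselling when the penalties are arbitrary.

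\begin{Proposition}\label{prop:sharp}
Let $\alpha,\kappa>0$.
\begin{itemize}
\item[(i)] For each $\ep>0$ there is a crowd of sellers with two types and $E_0=1$ such that, for any fixed penalties (both in $(0,\infty)$, or both infinite) and all large $T$,
\[
\min E\leq-e^{-2}+\ep,\qquad B\geq e^{-2}-\ep,\qquad R_\pm\leq\ep .
\]
\item[(ii)] For each $\vartheta\in(0,1)$ there are a horizon and a crowd of sellers with two types and the common penalty $A=\vartheta\max_a\sqrt{\kappa\phi^a}$ such that $\min E<-e^{-2}E_0$.
\item[(iii)] For each $T$, the supremum of $1-\min E$ over all crowds of sellers with $E_0=1$ is $(e^{\lambda T}-1)/(\lambda T)$. Over those which satisfy {\rm(H1)}, it is at least $\int_0^1e^{(\lambda T-1)s}ds$.
\end{itemize}
\end{Proposition}

The proof of Theorem \ref{thm:main} requires three lemmas. As $E$ is linear and $B$ is sublinear in the orders, it is enough for (ii) and (iii) to treat the case where a single type $i$ has an order:
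\begin{equation}\label{eq:single}
x_j(0)=\one_{j=i}/p_i .
\end{equation}
For a solution with these initial values we write $E=\bar x$, $\mu=E'$, $\omega=\theta_i$ and $v=-\mu(0)$. Since \eqref{eq:S} has constant coefficients, $w=x''-\omega^2x$ is again a solution, and
\begin{equation}\label{eq:w}
w_j=(z_j-\omega^2)x_j-\lambda\mu,\qquad w_j(0)=\lambda v\quad\text{for all }j,\qquad\bar w=E''-\omega^2E .
\end{equation}
The initial values of $w$ do not depend on the type, which brings us back to Section \ref{sec:indep}. Note that $v>0$ for an equilibrium, by \eqref{eq:upper}.

\paragraph{The infinite horizon.} The Cauchy matrix $(1/(r_k^2-z_j))$ is invertible. So the span of $\psi^1,\dots,\psi^n$ contains exactly one solution with given initial values. Let $X^*$ be the one with $X^*_j(0)=1$, and $x^*$ the one satisfying \eqref{eq:single}. We use the notation $E^*,\mu^*,v^*$ accordingly. For $r\geq0$, $r\neq\omega$, define
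\[
F_r(t)=\frac{re^{-rt}-\omega e^{-\omega t}}{r-\omega}.
\]

\begin{Lemma}\label{lem:inf}
We have $v^*>0$, and $E^*$ is a convex combination of $F_0,F_{r_1},\dots,F_{r_n}$ in which the weight of $F_0$ is $\pi_0=(v^*/\omega)\prod_j(z_j/r_j^2)$. Consequently
\[
E^*\geq-e^{-2},\qquad\int_0^\infty\mu^*_+\leq e^{-2},\qquad\mu^*+\omega E^*\leq0 .
\]
\end{Lemma}

\begin{proof}
Consider the partial fraction expansion
\[
\prod_j\frac{z_j-z}{r_j^2-z}=1-\sum_k\frac{c_k}{r_k^2-z},\qquad c_k=(r_k^2-z_k)\prod_{j\neq k}\frac{z_j-r_k^2}{r_j^2-r_k^2}.
\]
By interlacing, $c_k>0$. Taking $z=z_j$ shows that $X^*=\sum_kc_k\psi^k$. The span of the $\psi^k$ is stable under differentiation, so \eqref{eq:w} gives
\begin{equation}\label{eq:Estar}
(E^*)''-\omega^2E^*=\lambda v^*\bar X^*=v^*\sum_k\frac{c_k}{r_k}e^{-r_kt}.
\end{equation}
On the other hand,
\[
F_r(0)=1,\qquad F_r'(0)=-(r+\omega),\qquad F_r''-\omega^2F_r=r(r+\omega)e^{-rt}.
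\]
Set $\pi_k=v^*c_k/(r_k^2(r_k+\omega))$ for $k\geq1$. Then $D=E^*-\sum_{k\geq1}\pi_kF_{r_k}$ solves $D''=\omega^2D$ and tends to $0$, so $D=\pi_0F_0$ for some constant $\pi_0$. Comparing derivatives at $t=0$, and using the expansion at $z=0$, we get
\[
\pi_0\,\omega=v^*\Big(1-\sum_k\frac{c_k}{r_k^2}\Big)=v^*\prod_j\frac{z_j}{r_j^2}.
\]
Thus $\pi_0,\dots,\pi_n$ all have the sign of $v^*$. Their sum is $E^*(0)=1$, so they are positive.

It remains to check the three inequalities for each $F_r$. The last one follows from $F_r'+\omega F_r=-re^{-rt}$, and the first two are clear for $F_0=e^{-\omega t}$. For $r>0$, $F_r$ decreases until $t=2\ln(r/\omega)/(r-\omega)$ and then increases to $0$. Hence
\[
\int_0^\infty(F_r')_+=-\min F_r=\exp\Big\{-\frac{r+\omega}{r-\omega}\ln\frac r\omega\Big\}\leq e^{-2},
\]
because the logarithmic mean of $r$ and $\omega$ is at most their arithmetic mean.
\end{proof}

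Let $x^T$ be the equilibrium with orders \eqref{eq:single} and horizon $T$, and let $\mu^T$ be its flow. The solution $x^T-x^*$ starts from $0$, and its terminal data are exponentially small in $T$. So, for fixed penalties as in \eqref{eq:L1},
\begin{equation}\label{eq:conv}
\int_0^T|\mu^T-\mu^*|\to0\qquad\text{and}\qquad\sum_jp_j|x^T_j(T)|\to0\qquad\text{as }T\to\infty .
\end{equation}

\paragraph{A common penalty.} In this case we compare $E$ with the multiple of $E^*$ which has the same initial speed.

\begin{Lemma}\label{lem:H2}
Assume that all $b_j$ are equal to some $b\in[\theta_n,\infty)$. The equilibrium with orders \eqref{eq:single} satisfies $E\geq-e^{-2}$ and $B\leq e^{-2}$.
\end{Lemma}

\begin{proof}
Let $d=\mu'(T)+b\mu(T)$. By \eqref{eq:w}, $\calB_jw_j=-\lambda d$ for all $j$. Using also $\mu(T)=-bE(T)$, we obtain
\begin{equation}\label{eq:wXY}
w=\lambda(vX-dY),\qquad\bar w(T)=d+(b^2-\omega^2)E(T).
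\end{equation}

\emph{Step 1: the flow changes sign at most once.} Suppose first that $d<0$. Then $\bar w\geq0$ by Lemmas \ref{lem:term} and \ref{lem:X}. As $b\geq\omega$, \eqref{eq:wXY} forces $E(T)>0$, hence $E'(T)<0$. Going backward from $T$, the inequality $E''\geq\omega^2E$ shows that $E>0$ and $E'<0$ on $[0,T]$, and there is nothing to prove.

Suppose now that $d\geq0$. If $\mu\leq0$ on $[0,T]$, then $B=0$ and $E\geq E(T)=-\mu(T)/b\geq0$, and we are done again. Otherwise let $t_0$ be the first zero of $\mu$. By the same two lemmas,
\[
\omega^2\mu-\mu''=-\bar w'=\lambda(-v\bar X'+d\,\bar Y')\geq0,\qquad\mu'(T)+b\mu(T)\geq0 .
\]
So $\mu$ has no negative minimum on $[t_0,T]$, and $\mu\geq0$ there. It follows that $E(T)\leq0$ and $B=E(T)-E(t_0)\leq-E(t_0)$. It only remains to prove that $E\geq-e^{-2}$ when $E(T)\leq0$.

\emph{Step 2: if $E(T)\leq0$, then $\bar w\leq\lambda v\bar X^*$ on $[0,T]$.} Let $u$ and $u^*$ be the coordinates of $w$ and $X^*$, and set $\gamma_l=b+\lambda\one_{l=0}$. We have $u_l'(T)+bu_l(T)=-\lambda d\,\one_{l=0}$. Hence, by \eqref{eq:wXY},
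\[
u_l'(T)+\gamma_lu_l(T)=\lambda(b^2-\omega^2)E(T)\one_{l=0}\leq0 .
\]
Next, $u^*\geq0$ by Lemma \ref{lem:max}(iii). By \eqref{eq:chain} and \eqref{eq:diag}, the functions $N_l=(u^*_l)'+\gamma_lu^*_l$ satisfy
\[
N_l'-bN_l=\beta_l(u^*_l-u^*_{l+1})+\delta_l(u^*_l-u^*_{l-1})-b\gamma_lu^*_l\leq(z_n-b^2)u^*_l\leq0 .
\]
So $e^{-bt}N_l$ decreases to $0$ on $[0,\infty)$, and $N_l(T)\geq0$. As $\lambda vu^*-u$ vanishes at $t=0$, Lemma \ref{lem:max}(ii) shows that it is nonnegative. The case $l=0$ is the claim.

\emph{Step 3: conclusion.} Let $D=E-(v/v^*)E^*$. Then $D'(0)=0$, and $D''\leq\omega^2D$ by Step 2 and \eqref{eq:Estar}. By Lemma \ref{lem:inf},
\[
D'(T)+\omega D(T)\geq E'(T)+\omega E(T)=(\omega-b)E(T)\geq0 .
\]
These three facts exclude a negative minimum of $D$. So $D\geq0$. At $t=0$ this gives $v\leq v^*$, and therefore $E\geq(v/v^*)E^*\geq-e^{-2}$.
\end{proof}

\paragraph{The penalty $\sqrt{\kappa\phi}$.} By Proposition \ref{prop:sharp}(iii), inventories cannot be compared in this case. We compare flows instead, by letting the horizon vary.

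\begin{Lemma}\label{lem:H1}
Assume that $b_j=\theta_j$ for all $j$. The equilibrium with orders \eqref{eq:single} satisfies $B\leq e^{-2}$.
\end{Lemma}

\begin{proof}
Denote by $x^\tau,\mu^\tau,X^\tau,Y^\tau$ the objects associated with the horizon $\tau>0$, and let $\chi(\tau)=\mu^\tau(\tau)$. They are smooth in $\tau$, since the initial slopes solve an invertible linear system with smooth coefficients. We differentiate the terminal condition with respect to $\tau$. As $(x^\tau_j)''+\theta_j(x^\tau_j)'=-\lambda\chi(\tau)$ at $t=\tau$, the solution $\partial_\tau x^\tau$ has all its terminal data equal to $\lambda\chi(\tau)$. It starts from $0$, so
\begin{equation}\label{eq:dtau}
\partial_\tau\mu^\tau(t)=\lambda\chi(\tau)\,(\bar Y^\tau)'(t),\qquad\text{where }(\bar Y^\tau)'\geq0\text{ on }[0,\tau].
\end{equation}

We claim that $\chi'(\tau)>0$ whenever $\chi(\tau)=0$. Fix such a $\tau$ and drop the superscript. By \eqref{eq:dtau}, $\chi'(\tau)=\mu'(\tau)=:d$. As $\mu(\tau)=0$, all the terminal data of $w$ are equal to $-\lambda d$, so that $w=\lambda(vX-dY)$. Consider the linear form
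\[
\Lambda(w)=\sum_jp_j\frac{\theta_j}{\theta_j+\omega}\,w_j(\tau).
\]
We have $w_j(\tau)=(z_j-\omega^2)x_j(\tau)$ and $\sum_jp_j\theta_jx_j(\tau)=-\mu(\tau)=0$. Hence $\Lambda(w)=\sum_jp_jz_jx_j(\tau)$, which equals $d$ by \eqref{eq:S}. Therefore
\[
d\,\big(1+\lambda\Lambda(Y)\big)=\lambda v\,\Lambda(X).
\]
Now $\Lambda(Y)\geq0$ by Lemma \ref{lem:term}. With $X$ extended as in Lemma \ref{lem:X},
\[
\Lambda(X)=-\int_\tau^\infty e^{-\omega(t-\tau)}\bar X'(t)\,dt\geq0 .
\]
Equality would give $\bar X'=0$ on $(\tau,\infty)$. The $\theta_j$ being distinct, we would get $X_j(\tau)=X_j'(\tau)=0$ for all $j$, hence $X=0$, which is false. So $d>0$, as claimed.

Thus $\chi$ has at most one zero, where it passes from negative to positive values. If $\chi(T)\leq0$, then $\chi\leq0$ on $(0,T]$. By \eqref{eq:dtau}, $\mu^T(t)\leq\mu^t(t)=\chi(t)\leq0$ for $0<t\leq T$, so $B=0$. If $\chi(T)>0$, then $\chi>0$ on $[T,\infty)$, and $\mu^T\leq\mu^\tau$ on $[0,T]$ for every $\tau\geq T$. Letting $\tau\to\infty$ and using \eqref{eq:conv}, we obtain $B\leq\int_0^\infty\mu^*_+\leq e^{-2}$.
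\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statements (ii) and (iii) follow from Lemmas \ref{lem:H2} and \ref{lem:H1}, by superposition and by the approximation of Section \ref{sec:finite}. In particular they hold under full liquidation.

For (i), we may again assume that there are finitely many types. The upper bound on $E$ is \eqref{eq:upper}. Let $x$ be the equilibrium, and let $x^\circ$ be the equilibrium with the same orders and risk aversions under full liquidation. Let $x^\pm$ be the solutions with $x_j^\pm(0)=0$ and $x^\pm_j(T)=(x_j(T))_\pm$. By uniqueness,
\[
x=x^\circ+x^+-x^- .
\]
Lemma \ref{lem:term}, used with infinite penalties, shows that $x^\pm_j\geq0$ and that $\bar x^\pm$ is nondecreasing from $0$ to $R_\pm$. Together with (ii) and (iii) for $x^\circ$, this gives the lower bound on $E$ and the bound on $B$.

Finally let $\hat x=x+x^-$. If $x_j(T)\leq0$, then $\hat x_j(T)=0$. If $x_j(T)>0$, the nonnegative function $x_j^-$ vanishes at $T$, so $\hat x_j'(T)\leq x_j'(T)\leq0<\hat x_j(T)$. Hence $\hat x$ is the equilibrium with the same orders for some penalties in $[0,\infty]$. By \eqref{eq:upper}, $R_+=\sum_jp_j\hat x_j(T)\leq E_0$.
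\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Choose the unit of time so that $\lambda=1$. Take $\theta_1=\eta$, $\theta_2=1$, $p_2=\eta$, and the orders \eqref{eq:single} with $i=2$. As $\eta\to0$, the left-hand side of \eqref{eq:sec} tends to $1/r$ for each fixed positive $r\neq1$. It is decreasing on $(\eta,1)$ and on $(1,\infty)$, so $r_1$ and $r_2$ tend to $1$. By Lemma \ref{lem:inf}, $v^*\leq r_2+1$ and $\pi_0=v^*\eta^2/(r_1r_2)^2\to0$. Therefore
\[
E^*(t)\to\lim_{r\to1}F_r(t)=(1-t)e^{-t}.
\]
Fix $\eta$ so that $E^*(2)\leq-e^{-2}+\ep/2$. Since $E^*$ tends to $0$ at infinity, $\int_0^\infty\mu^*_+\geq e^{-2}-\ep/2$. We conclude by \eqref{eq:conv}.

(ii) This is an explicit computation, given in Appendix \ref{app}.

(iii) The function $|f|$ is nonincreasing and its integral is at most $E_0=1$. By \eqref{eq:Vbound} and Chebyshev's integral inequality,
\[
1-E(t)\leq\int_0^Te^{\lambda s}|f(s)|ds\leq\frac{e^{\lambda T}-1}{\lambda T}.
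\]
Conversely, give the whole order to a type of vanishing mass, and let the other investors have $\theta=b=0$. In the limit $\Pi V=V(T)$, and \eqref{eq:V} gives $V(T)=\int_0^Te^{\lambda s}f(s)ds$. Sellers with $(\theta,b)=(0,\infty)$ have $f=-1/T$, which gives equality. Sellers with $\theta=b=1/T$ have $f(s)=-e^{-s/T}/T$, which gives the claim under (H1).
\end{proof}

\begin{StylizedFact}[Largest rebound]
Under full liquidation, a crowd of sellers pushes the expected price below its final level by at most $e^{-2}$ times the permanent move $\alpha E_0$. This is approached on long horizons when a few sellers with $\phi=\alpha^2/(4\kappa)$ face many almost risk-neutral traders without orders. The price then bottoms out near $t=4\kappa/\alpha$.
\end{StylizedFact}

\begin{StylizedFact}[Loose penalties]
With arbitrary penalties, a crowd of sellers can sell a multiple of its order which is exponentially large in $\alpha T/\kappa$. It then stays short: it never buys back more than $(1+e^{-2})E_0$.
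\end{StylizedFact}

\begin{Remark}
Under full liquidation $\int_0^T|\mu|=E_0+2B$ for a crowd of sellers. By linearity, any crowd of buyers and sellers then satisfies
\[
\int_0^T|\mu(t)|dt\leq(1+2e^{-2})\int|E^a_0|\,\bar m_0(da).
\]
So the equilibrium flow is a Lipschitz function of the orders in $L^1$, and $1+2e^{-2}$ is the best constant valid for all parameters.
\end{Remark}

\section{Conclusion}

The collective reversal described in \cite{CL} does exist in the trade crowding model, but it comes from the composition of the crowd. It is impossible with identical preferences, and more generally under the assumptions of Theorem \ref{thm:mono}. When orders depend on preferences, the flow can have any shape after an initial sell-off. The volume oversold and the volume bought back are at most $e^{-2}$ times the total order, up to the positions left open at the horizon, and this constant is optimal.

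One question remains. We proved the bound $B\leq e^{-2}E_0$, without remainder, under (H1) and (H2) only. For arbitrary penalties our results place the best constant between $e^{-2}$ and $1+e^{-2}$, and we have no example exceeding $e^{-2}$.

\appendix
\section{Proof of Proposition \ref{prop:sharp}(ii)}\label{app}

Choose the unit of time so that $\lambda=1$. Take $\theta_1=0$, $\theta_2=1$ and $b_1=b_2=\vartheta$, and give the whole order $E_0=1$ to type $2$. For fixed $T$, let $p_2\to0$. By \eqref{eq:Vbound}, the net inventory converges uniformly to the solution of $E=y_2+G_1E'$, that is,
\[
E''+E'=y_2,\qquad E(0)=1,\qquad E'(T)+\vartheta E(T)=0 .
\]
It suffices to show that this limit satisfies $E(2)<-e^{-2}$ for $T$ large. We have
\[
y_2(t)=e^{-t}+\zeta\sinh t,\qquad\zeta=\frac{(1-\vartheta)e^{-T}}{\cosh T+\vartheta\sinh T}=O(e^{-2T}).
\]
Let $\Psi$ solve $\Psi''+\Psi'=\sinh t$ with $\Psi(0)=\Psi'(0)=0$, so that $\Psi$ and $\Psi'$ lie between $0$ and $e^t$. Then, for some constant $c$,
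\[
E(t)=(1-t)e^{-t}+c\,(1-e^{-t})+\zeta\Psi(t).
\]
The terminal condition reads
\[
(1-\vartheta)Te^{-T}+c\,\big(\vartheta+(1-\vartheta)e^{-T}\big)+O(e^{-T})=0 .
\]
Hence $c\sim-\frac{1-\vartheta}{\vartheta}Te^{-T}$, and $E(2)=-e^{-2}+c\,(1-e^{-2})+O(e^{-2T})<-e^{-2}$ for $T$ large. \qed

\end{document}
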